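\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\F{\mathcal F}\def\I{\mathcal I}
\def\A{{\rm A}}\def\D{{\rm D}}
\def\fs{f^\star}\def\rs{\rho^\star}
\def\hS{\widehat\Sigma}\def\hH{\widehat H}\def\hf{\hat f}
\def\op{{\rm op}}\def\HS{{\rm HS}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Diag}{Diag}

\title{The Optimal Sample Size for Hull Selection\\ by Hierarchical Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations hierarchical kernel learning needs in order to select the hull of the relevant kernels in a directed acyclic graph. For a hull of $s$ kernels, a target of structured norm $\omega$ and a graph of logarithmic complexity $\gamma$, the bound of Bach (2009) is of order $\gamma\,\omega^{11}s^7$. We reduce it to $\gamma\,\omega^6s^2$ and prove a matching lower bound for the estimator. The upper bound uses a range condition that is implicit in the earlier proof. We show that the earlier statement is false without this condition, and that a thresholded estimator attains the new bound without it. Our main tool is a finite-sample criterion that gives both success and failure of the selection. For multiple kernel learning with $p$ kernels, and for interactions of bounded order among $p$ variables, the sample size drops from $s^{18}\log p$ to $s^2\log p+s^3$. The term $s^2\log p$ is necessary in the worst case over kernels.
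\end{abstract}

\section{Introduction}

Sparsity-inducing norms make variable selection possible when there are many more candidates than observations. In linear models, their behavior is governed by an irrepresentable condition \citep{zhao}, and for well-conditioned Gaussian designs the Lasso finds $s$ variables among $p$ from order $s\log p$ observations \citep{wain}. Less is known when each candidate is a whole space of functions. The covariance operators then have arbitrarily small eigenvalues, and arguments that invert them are not available.

Hierarchical kernel learning (HKL), due to \citet{bach09}, selects among kernels indexed by a directed acyclic graph (DAG), for instance the graph of all interactions between $p$ variables. The main theorem of that paper bounds the probability of missing the \emph{hull} of the relevant kernels. It depends only logarithmically on the degree of the graph, but its dependence on the target is heavy. Even for a graph without edges, which is multiple kernel learning (MKL), it asks for order $s^{18}\log p$ observations. To our knowledge this bound has not been improved, and no lower bound is known.

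The closest results concern other settings. \citet{bach08} and \citet{suzuki} give asymptotic conditions for a fixed number of kernels, for MKL and its elastic-net version. \citet{jenatton} and \citet{qi} treat overlapping groups in finite dimensions, with a covariance matrix that is invertible on the support. \citet{kolt} bound the estimation error of a doubly penalized form of MKL. For infinite-dimensional disjoint groups, \citet{guo} prove a non-asymptotic selection theorem for an elastic net, which \citet{wu} extend to generalized linear models. \citet{guo} assume Gaussian features and an irrepresentable condition in operator norm, and need fewer observations than we do. Our lower bound shows that such sample sizes are not attainable under the condition of \citet{bach09}.

In this paper, we determine the worst-case sample size of HKL. After recalling the method in Section~\ref{sec:review}, we show in Section~\ref{sec:crit} that selection is decided by an irrepresentable condition \emph{evaluated at the regularization level in use}. In Section~\ref{sec:upper} we deduce the sample size $\gamma\omega^6s^2$, and in Section~\ref{sec:lower} we prove that it is optimal. Section~\ref{sec:range} deals with a range condition that the earlier proof asserts but that does not follow from its assumptions. We give a counterexample to the earlier statement, and we show that thresholding removes the need for the condition.

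The proofs are in the appendices. They follow the primal-dual witness scheme of \citet{wain}, with the reweighted ridge form of the norm used by \citet{bach09} and the effective dimension of \citet{capo}. As in \citet{ravi}, a reduced solution is located by Brouwer's theorem. We apply that theorem to the $s$ group norms, in a weighted $\ell_1$-ball, so that no lower bound on a Hessian is needed. A Neumann series then controls the noise uniformly over this ball.

\paragraph{Notation.}
Hilbertian norms are written $\|\cdot\|$, and operator and Hilbert--Schmidt norms $\|\cdot\|_\op$ and $\|\cdot\|_\HS$. Subscripts by sets denote subvectors and blocks. Empirical and population means are $P_n$ and $P$. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Review of Hierarchical Kernel Learning}\label{sec:review}

\subsection{Norm and Estimator}

Let $V$ be a finite DAG. Each vertex $v$ has a weight $d_v>0$ and a feature map $\Phi_v$ with values in a separable Hilbert space $\F_v$. Its sets of ancestors $\A(v)$ and descendants $\D(v)$ both contain $v$. The hull of a set is the union of the ancestors of its elements. A source (sink) of a set is an element with no parent (child) in that set. Given i.i.d.\ observations $(x_i,y_i)_{i\le n}$, HKL solves
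\begin{equation}\label{eq:hkl}
\min_{f,\,b}\ \frac1{2n}\sum_{i=1}^n\Big(y_i-b-\sum_{v\in V}\langle f_v,\Phi_v(x_i)\rangle\Big)^2+\frac\lambda2\,\Omega(f)^2,
\qquad \Omega(f)=\sum_{v\in V}d_v\|f_{\D(v)}\|.
\end{equation}
A solution $\hf$ \emph{selects} the hull of $\{v:\hf_v\ne0\}$. For $K\subset V$, let $\Omega_K(f)=\sum_{v\in K}d_v\|f_{\D(v)\cap K}\|$. Its dual norm satisfies $\Omega_K^*(z)\le\max_{v\in K}\|z_v\|/d_v$. After rescaling $\lambda$, we assume throughout that $d_v\ge1$.

The target $\fs$ has hull $W\neq\varnothing$. For $v,w\in W$ we set
\[
\rs_v=\|\fs_{\D(v)}\|,\qquad a_w=\sum_{v\in\A(w)}\frac{d_v}{\rs_v},\qquad \Lambda=\Diag(a_w{\rm I})_{w\in W},
\]
and
\[
s=|W|,\qquad \omega=\Omega(\fs),\qquad \nu=\min_{v\in W}\rs_v,\qquad a=\max_{w\in W}a_w,\qquad \mu=\lambda\omega .
\]
We identify $\fs$ with $\fs_W$. The gradient of $\Omega_W$ at $\fs$ is $\Lambda\fs$. We write $\Sigma_{vw}$ for the covariance operators of the features, and $\Sigma=\Sigma_{WW}$.

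\subsection{The Earlier Guarantee}

\citet[Section 5.2]{bach09} gives a common weight $d_r\le1$ to the ${\rm num}(V)$ sources, and weight $\beta^{{\rm depth}(v)}$ to the other vertices. Here $\beta>1$, and the depth is the length of a shortest path from a source. With $\deg(V)$ a bound on the out-degrees, let
\[
\gamma(V)=\frac{4\log(2\,{\rm num}(V))}{(1-\beta^{-1})^2}+\frac{4\log\deg(V)}{(\log\beta)^3}.
\]
For Gaussian noise of variance $\sigma^2$, and under an irrepresentable condition, his theorem states that $W$ is selected with high probability when
\begin{equation}\label{eq:old}
2\sigma\sqrt{\gamma(V)/n}\ \le\ \mu\ \le\ c_1\,\omega^{-11/2}s^{-7/2}.
\end{equation}
This requires $n$ of order $\sigma^2\gamma(V)\omega^{11}s^7$. Dividing his weights by $d_r$ gives our normalization. His $\mu$ then equals ours, his $\omega$ is at least ours, and his $\nu$ is at most ours. Our upper bounds therefore also hold with his parameters.

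\section{Theoretical Analysis in High-Dimensional Settings}

\subsection{Assumptions}

Our basic assumptions are the following.
\begin{itemize}
\item[\bf(H0)] \emph{Weights}: $d_v\ge1$, and $\gamma\ge1$ satisfies $\sum_{v\in V}e^{-\gamma d_v^2}\le1$.
\item[\bf(H1)] \emph{Model}: $Y=b^\star+\sum_{w\in W}\langle\fs_w,\Phi_w(X)\rangle+\varepsilon$, with $\E(e^{x\varepsilon}|X)\le e^{\sigma^2x^2/2}$ for all $x\in\R$.
\item[\bf(H2)] \emph{Bounded features}: $\|\Phi_v(X)\|\le1$ almost surely, for all $v$.
\item[\bf(H3)] \emph{Correlations within the hull}: $\Sigma\succcurlyeq\kappa\Diag(\Sigma_{ww})_{w\in W}$, with $\kappa\in(0,1]$.
\item[\bf(H4)] \emph{Smoothness}: $\fs_w=\Sigma_{ww}^{1/2}g_w$ for some $g_w\perp\ker\Sigma_{ww}$, with $g_w=0$ outside $W$.
\end{itemize}
They are implied by assumptions (A0)--(A4) of \citet{bach09}. Only (H0) needs a comment. His weights satisfy $d_v^2\ge1+(\beta^2-1){\rm depth}(v)$, and at most ${\rm num}(V)\deg(V)^k$ vertices have depth $k$. Summing a geometric series, we may take
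\begin{equation}\label{eq:gamma}
\gamma=\max\Big\{1,\ \log(2\,{\rm num}(V)),\ \frac{\log(2\deg(V))}{\beta^2-1}\Big\}\le\gamma(V).
\end{equation}
Some statements also use his assumptions (A4) and (A5), or a range condition:
\begin{itemize}
\item[\bf(A4)] For $w\in W$, $\fs_w=\Sigma_{ww}h_w$ with $\|h_w\|\le1$.
\item[\bf(A5)] For $w\in W$, $\tr\Sigma_{ww}^{1/2}\le C_{1/2}$.
\item[\bf(R)] There is $\theta$ with $\Sigma\theta=\Lambda\fs$ and $\|\theta\|\le\kappa^{-1}a\sqrt s$.
\end{itemize}
Condition (R) is asserted and used in \citet[Appendix B.7, ``Bounding $A$'']{bach09}. Under (A4), it holds if the relevant blocks are uncorrelated (take $\theta_w=a_wh_w$), and also if $\Sigma\succcurlyeq\kappa{\rm I}$.

\subsection{Hull Consistency at a Given Regularization Level}\label{sec:crit}

Let $J\theta=\langle\theta,\Phi_W(X)-\E\Phi_W(X)\rangle\in L^2$, so that $J^*J=\Sigma$. For $\mu>0$, define
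\[
H=\Sigma+\mu\Lambda,\qquad \theta_\mu=H^{-1}\Lambda\fs,\qquad u_\mu=J\theta_\mu,\qquad N=\tr(\Sigma H^{-1}).
\]
Let $u_0$ be the element of the closure of the range of $J$ such that $J^*u_0=\Lambda\fs$. It plays the role of the minimal-norm certificate of \citet{duval}. The quantities in our bounds are
\begin{gather*}
\I(\mu)=\Omega^*_{W^c}\big[(\E\,u_\mu\Phi_v)_{v\notin W}\big]\quad(\mu\ge0),\qquad
B^2=\min_\theta\ \|u_0-J\theta\|^2+\mu\langle\theta,\Lambda\theta\rangle,\\
U^2=\frac1\kappa\sum_{w\in W}a_w^2\|g_w\|^2,\qquad
G=\frac1{\sqrt\kappa}\max_{v\in W}\frac{\|g_{\D(v)}\|}{(\rs_v)^2}.
\end{gather*}

\begin{proposition}[Regularized consistency condition]\label{prop:cert}
Assume {\rm(H0)--(H4)}. Then $u_0$ exists, is unique, and $\|u_0\|\le U$. In terms of the correlation operators $C_{vw}$,
\begin{equation}\label{eq:ic}
\I(0)=\Omega^*_{W^c}\big[\Diag(\Sigma_{vv}^{1/2})_{W^c}\,C_{W^cW}C_{WW}^{-1}(a_wg_w)_{w\in W}\big].
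\end{equation}
Moreover $|\I(\mu)-\I(0)|\le B\le U$, and $B\to0$ as $\mu\to0$. Under {\rm(R)}, $B^2\le\kappa^{-2}\mu a^3s$.
\end{proposition}

Thus $\I(0)\le1-\eta$ is the consistency condition of \citet{bach09}.\footnote{His statement prints $h_w$ in place of $g_w=\Sigma_{ww}^{1/2}h_w$. His proof uses $g_w$, as does \citet{bach08}.} Ridge-regularized conditions are known for the elastic net \citep{suzuki}. Here the ridge $\mu\Lambda$ is produced by the norm $\Omega$ itself. The next theorem shows that $\I(\mu)$ decides the selection in both directions (see proof in Appendix~\ref{app:main}).

\begin{theorem}[Two-sided criterion for hull selection]\label{thm:main}
Assume {\rm(H0)--(H4)}. Let $\eta\in(0,1]$, $t\ge1$ and
\[
\delta=G\Big(\mu U^2+\frac{\sigma^2(N+t)}{n\mu}\Big).
\]
Suppose that $(1+B)\delta\le c\eta$ and
\begin{equation}\label{eq:n}
n\ge\frac C{\eta^2}\Big[\frac{\sigma^2}{\mu^2}\big(\gamma+t+\delta^2\log2s\big)+U^2\gamma+\frac\omega\mu\big(U^2t+\log(1+N)\big)\Big].
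\end{equation}
Then, with probability at least $1-14e^{-t}$:
\begin{itemize}
\item[(a)] if $\I(\mu)\le1-\eta$, every solution of Eq.~\eqref{eq:hkl} selects $W$;
\item[(b)] if $\I(\mu)\ge1+\eta$, every solution has a nonzero component outside $W$.
\end{itemize}
\end{theorem}

\paragraph{Fixed relevant part.}
Fix $\sigma$, $W$, its weights, $\fs$ and the law of $\Phi_W(X)$, and let the rest of the graph vary with $n$. Suppose that $\mu\to0$ and $n\mu^2/\gamma\to\infty$. Since $N\le\omega/\mu$ and $B\to0$, the probability of selecting $W$ tends to one if $\I(0)\le1-\eta$, and to zero if $\I(0)\ge1+\eta$. None of (A4), (A5) and (R) is needed for this.

\subsection{Sufficient Sample Size}\label{sec:upper}

We now express the criterion in the parameters of Eq.~\eqref{eq:old}. Let $\bar\sigma=\max\{\sigma,1\}$ (see proof in Appendix~\ref{app:upper}).

\begin{theorem}[Sufficient condition for hull consistency]\label{thm:upper}
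Assume {\rm(H0)--(H3)}, {\rm(A4)}, {\rm(R)} and $\I(0)\le1-\eta$, with $\eta>0$.
\begin{itemize}
\item[(a)] Assume {\rm(A5)}. There is $c_1>0$, depending only on $\kappa,\nu,\eta,C_{1/2}$, such that for
\[
\frac{C\bar\sigma}\eta\sqrt{\frac\gamma n}\ \le\ \mu\ \le\ \frac{c_1}{\omega^3s},
\]
every solution selects $W$ with probability at least $1-14\exp(-c\eta^2n\mu^2/\bar\sigma^2)$.
\item[(b)] Instead of {\rm(A5)}, assume that $\sum_{v\in\A(w)}d_v\le\bar d$ for all $w\in W$. There are $c_1,C_1>0$, depending only on $\kappa,\nu,\eta,\bar d$, such that for $t\ge1$ and
\[
C_1\bar\sigma\sqrt{\frac{\gamma+st}n}\ \le\ \mu\ \le\ \frac{c_1}s,
\]
every solution selects $W$ with probability at least $1-14e^{-t}$.
\end{itemize}
\end{theorem}

In the following comments, $\kappa,\nu,\eta$ and $C_{1/2}$ are fixed.

\paragraph{High-dimensional settings.}
The interval in (a) is nonempty once $n$ is of order $\bar\sigma^2\gamma\,\omega^6s^2$. The exponent of the error probability involves neither $\omega$ nor $s$. Using $\bar\sigma$ in place of $\sigma$ absorbs the terms of Eq.~\eqref{eq:n} that come from the random design. Some such term is needed even without noise: among many more than $2^n$ independent random signs, one is likely to coincide with a given relevant sign on the whole sample.

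\paragraph{Multiple kernel learning.}
For $p$ kernels with unit weights and no edges, $\omega$ is of order $s$, and Eq.~\eqref{eq:old} needs order $s^{18}\log p$ observations. Part (b) needs order $s^2\log p+s^3$, with no assumption on the decay of eigenvalues.

\paragraph{Non-linear variable selection.}
Consider the directed grid $\{0,\dots,q\}^p$ with weights $\beta^{{\rm depth}(v)}$. If $W$ has depth at most $k$, part (b) applies with $\bar d=(2\beta)^k$. For fixed $\beta$ and $k$, the sample size is again $s^2\log p+s^3$.

\paragraph{Choice of weights.}
Exponential weights are not required. With $d_v=(1+{\rm depth}(v))^{1/2}$, (H0) holds with $\gamma=\max\{1,\log(2\,{\rm num}(V)),\log(2\deg(V))\}$. Under (A4) we then have $\omega\le s^2$, so the sample size is polynomial in $s$ for hulls of any depth.

\subsection{Necessary Sample Size}\label{sec:lower}

The lower bound holds on any graph that has one light relevant sink and many light irrelevant sources. For $v\in W$, let $m_v$ be the number of sinks of $W$ in $\D(v)$, and let $\bar a_w=\sum_{v\in\A(w)}d_vm_v^{-1/2}$ (see proof in Appendix~\ref{app:lower}).

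\begin{theorem}[Lower bound]\label{thm:lower}
Let $W\subset V$ equal its hull. Suppose that $W$ has a sink $w_0$ with $\sum_{v\in\A(w_0)}d_v\le\bar d$, and that $W^c$ has $p+1$ sources of weight at most $\bar d$. Assume $p\ge150$ and $s\ge(8\bar d)^4$. Then
\[
\Gamma=\sum_{w\in W\setminus\{w_0\}}\bar a_w^3\ \ge\ s/8 .
\]
For every $\sigma>0$, there is a model with hull $W$ and independent $\mathcal N(0,\sigma^2)$ noise that has the following properties.
\begin{itemize}
\item[(a)] It satisfies {\rm(H1)--(H3)}, {\rm(A4)}, {\rm(A5)} and {\rm(R)}, with $\kappa=C_{1/2}=1$, $\nu\ge1/(32\bar d^2)$ and $\I(0)=0$. Moreover $1\le32\bar d^2\rs_v/\sqrt{m_v}\le\sqrt2$ for $v\in W$.
\item[(b)] For every $\lambda>0$ and every $n$ with
\[
C(s+\log p)\le n\le\sigma^2\Gamma^2\log p\,/\,3000,
\]
the probability that some solution selects $W$ is at most $2/3$.
\end{itemize}
\end{theorem}

\paragraph{Optimality of $\gamma\omega^6s^2$.}
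Let $W$ consist of an isolated vertex $w_0$, a source $o$, and a chain $w_1\to\dots\to w_{s-2}$ whose vertices are all children of $o$. Add $p+1$ isolated irrelevant vertices, with $p\ge s$. Use the weights of \citet{bach09} with $d_r=1$ and $\beta\ge2$. Then $\bar d=1$, $m_v=1$ and $\bar a_{w_j}=1+j\beta$. Up to universal constants,
\[
\omega\asymp\beta s,\qquad\Gamma\asymp\beta^3s^4\asymp\omega^3s,\qquad\gamma\asymp\gamma(V)\asymp\log p .
\]
For $\sigma\ge1$, HKL therefore needs order $\sigma^2\gamma\,\omega^6s^2$ observations, which matches Theorem~\ref{thm:upper}(a). Every model satisfies $\omega\ge\nu s$, so varying $\beta$ covers every possible order of magnitude of $\omega$.

\paragraph{Comparison with the Lasso.}
Without edges and with unit weights, $\Gamma=s-1$. Hence MKL needs order $s^2\log p$ observations in the worst case, and Theorem~\ref{thm:upper}(b) is optimal when $\log p\ge s$. The extra factor $s$ relative to the Lasso comes from eigenvalues of order $1/s$. Each produces a small shrinkage bias, and one irrelevant kernel can correlate with all of these biases.

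\subsection{Role of the Range Condition}\label{sec:range}

\begin{proposition}[The range condition cannot be omitted]\label{prop:counter}
There is a family of models that satisfy assumptions {\rm(A0)--(A5)} of \citet{bach09} and $\I(0)=0$, with the same graph and the same $\sigma,\kappa,\nu,C_{1/2},\omega,s$, for which the following holds. For every small enough $\mu>0$, there is a model in the family for which the probability of selecting $W$ tends to zero as $n\to\infty$.
\end{proposition}

\begin{proof}
Take $V=\{1,2,3\}$ with no edges and unit weights, $W=\{1,2\}$, and standard Gaussian noise. Let $\phi,\psi,\chi$ be independent uniform signs. For $0<\zeta\le1/2$, put
\[
\Phi_1=\phi/4,\qquad\Phi_3=(\phi-\psi)/2,\qquad\Phi_2=(\chi/2,\ \zeta\Phi_3),\qquad h_1=1,\quad h_2=(1,0).
\]
Then $\fs_1=1/16$, $\fs_2=(1/4,0)$, $\kappa=1-2^{-1/2}$ and $C_{1/2}=1$. None of the listed parameters depends on $\zeta$, and neither do $U$ and $G$. The second coordinate of $\E\,u_0\Phi_2=a_2\fs_2$ gives $\E\,u_0\Phi_3=0$, that is, $\I(0)=0$. The right side of Eq.~\eqref{eq:ic} also vanishes with $h_w$ in place of $g_w$, because $C_{3W}C_{WW}^{-1}$ extracts that same coordinate.

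For fixed $\mu>0$, the matrix $H$ remains invertible at $\zeta=0$. By continuity, $\I(\mu)\to2/(1+256\mu)$ as $\zeta\to0$. So for small $\mu$ we can choose $\zeta$ with $\I(\mu)\ge3/2$. Since $B\le U$, Theorem~\ref{thm:main}(b) applies with $\eta=1/2$ and $t=\sqrt n$ for all large $n$.
\end{proof}

The guarantee of Eq.~\eqref{eq:old} is therefore false as stated, since its constant $c_1$ depends only on $\kappa,\nu,\eta,C_{1/2}$. No change of exponents repairs it. However, the spurious components are small, and thresholding removes them (see proof in Appendix~\ref{app:thr}).

\begin{theorem}[Thresholded estimator]\label{thm:thr}
Assume {\rm(H0)--(H4)} and $\I(0)\le1-\eta$, with $\eta>0$. Let $t\ge1$, $\mu\le c\eta/(GU^2)$ and
\[
n\ge C(\gamma+t)\,G^2\omega^2\Big[\frac{\sigma^2\mu^{-2}+U^2}{\eta^2}+G^2\omega^2\Big].
\]
With probability at least $1-Ce^{-t}$, every solution satisfies $\{v:\|\hf_{\D(v)}\|\ge\nu/2\}=W$. Under {\rm(A4)}, with $\mu=c\eta/(GU^2)$, it suffices that $n\ge C_1\bar\sigma^2(\gamma+t)\,\omega^6s^2$, where $C_1$ depends only on $\kappa,\nu,\eta$.
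\end{theorem}

The hull can thus be recovered from order $\gamma\omega^6s^2$ observations under the assumptions of \citet{bach09} alone, and even without (A5).

\section{Conclusion}

We have shown that hull selection by HKL is decided by the regularized condition $\I(\mu)<1$. Under the range condition, its worst-case sample size is of order $\gamma\omega^6s^2$.

Some questions remain open. We have not optimized the dependence on $\kappa$, $\nu$ and $\eta$, and we do not know whether the term $s^3$ in Theorem~\ref{thm:upper}(b) is needed. The lower bound concerns the estimator of Eq.~\eqref{eq:hkl} with a deterministic $\lambda$, in the worst case over kernels. Other estimators, or particular product kernels, may need fewer observations.

\appendix

\section{Preliminary Results}

\subsection{Deterministic Bounds}

For $v\in W$, let $\Pi_v$ be the projection of $\F_W$ on the coordinates in $\D(v)\cap W$, and let $\Lambda_v=(d_v/\rs_v)\Pi_v$. Then $\Lambda=\sum_{v\in W}\Lambda_v$ and $\sum_wa_w\|\fs_w\|^2=\omega$. By (H3), (H4) and the Cauchy--Schwarz inequality, for all reals $k_w$ and all $y\in\F_W$,
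\begin{equation}\label{eq:cs}
\sum_{w\in W}|k_w\langle\fs_w,y_w\rangle|\le\Big(\frac1\kappa\sum_wk_w^2\|g_w\|^2\Big)^{1/2}\|\Sigma^{1/2}y\|.
\end{equation}
Since $\Sigma\preccurlyeq H$, the first factor on the right bounds $\|H^{-1/2}(k_w\fs_w)_w\|$. In particular,
\begin{equation}\label{eq:UG}
\|H^{1/2}\theta_\mu\|=\|H^{-1/2}\Lambda\fs\|\le U,\qquad\|H^{-1/2}\Lambda_v\fs\|\le Gd_v\rs_v .
\end{equation}

\begin{lemma}\label{lem:elem}
We have $U\ge1$, $G\ge1/\nu\ge1/\omega$, $s\le\omega/\nu$, $a\le\omega/\nu^2$, $\sum_wa_w^{-1}\le\omega$ and $N\le\omega/\mu$. Under {\rm(A4)},
\[
\omega\le as,\qquad\kappa U^2\le(a^3s\omega)^{1/2},\qquad\kappa G^2\le\nu^{-3}\min\{\sqrt s,a\}.
\]
Under {\rm(A5)}, $N\le C_{1/2}(s\omega/\mu)^{1/2}$.
\end{lemma}

\begin{proof}
By (H2), $\tr\Sigma_{ww}\le1$, so $\|g_w\|\ge\|\fs_w\|$. This gives $G\ge1/\nu$ and $U^2\ge\|\Lambda\fs\|^2\ge\sum_{v\in W}d_v^2\geq1$. The next bounds follow from $\omega=\sum_vd_v\rs_v$ and $d_w/\rs_w\le a_w\le\sum_vd_v/\rs_v$. Also $N\le\mu^{-1}\tr(\Sigma\Lambda^{-1})\le\omega/\mu$.

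Under (A4), $\|g_w\|^2=\langle h_w,\fs_w\rangle\le\|\fs_w\|\le1$. Hence $\omega\le as$ and $\kappa U^2\le\sum_wa_w^2\|\fs_w\|\le(\omega\sum_wa_w^3)^{1/2}$. Likewise $\|g_{\D(v)}\|^2\le\sqrt s\,\rs_v$, and
\[
\nu\|g_{\D(v)}\|^2\le\nu|\D(v)\cap W|\le\sum_{v'\in\D(v)\cap W}d_{v'}\rs_{v'}\le\sum_{w\in\D(v)\cap W}a_w\|\fs_w\|^2\le a(\rs_v)^2 .
\]

Finally, $N=\tr\varphi(\Lambda^{-1/2}\Sigma\Lambda^{-1/2})$ for the concave function $\varphi(x)=x/(x+\mu)\le\sqrt{x/\mu}$. Compute the trace in a basis that diagonalizes each $\Sigma_{ww}$, and apply Jensen's inequality to each diagonal entry. This gives $N\le C_{1/2}\sum_w(\mu a_w)^{-1/2}\le C_{1/2}(s\omega/\mu)^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}

By Eq.~\eqref{eq:cs}, $|\langle\Lambda\fs,y\rangle|\le U\|Jy\|$. The Riesz theorem gives a unique $u_0$, with $\|u_0\|\le U$. Write the polar decomposition of the centered evaluation map of $\F_v$ as $E_v\Sigma_{vv}^{1/2}$. Then $C_{vw}=E_v^*E_w$, acting between the closures of the ranges of the covariance operators. The function $E_WC_{WW}^{-1}(a_wg_w)_w$ has the defining properties of $u_0$, which proves Eq.~\eqref{eq:ic}.

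The normal equation of the problem defining $B$ is $H\theta=\Lambda\fs$. Therefore
\begin{equation}\label{eq:B}
B^2=\|u_0-u_\mu\|^2+\mu\langle\theta_\mu,\Lambda\theta_\mu\rangle .
\end{equation}
Since $\|\E\,u\Phi_v\|\le\|u\|$ and $d_v\ge1$, we get $|\I(\mu)-\I(0)|\le B$. Taking $\theta=0$ gives $B\le U$. We have $B\to0$ because $u_0$ is in the closure of the range of $J$. Under (R), $u_0=J\theta$, so $B^2\le\mu a\|\theta\|^2$.\qed

\subsection{Concentration Inequalities}

We use three published inequalities.

\paragraph{Sub-Gaussian vectors \citep{hsu}.}
Let $T$ be a linear map from $\R^n$ to a Hilbert space that depends only on the inputs. Under (H1), given the inputs, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:hkz}
\|T\varepsilon\|^2\le\sigma^2\big(2\|T\|_\HS^2+3x\|T\|_\op^2\big).
\end{equation}

\paragraph{Bernstein's inequality in Hilbert spaces \citep[Theorem 3.4]{pinelis}.}
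For i.i.d.\ copies of $\xi$ with $\|\xi\|\le M$ and $P\|\xi\|^2\le R^2$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
\|(P_n-P)\xi\|\le R\sqrt{2x/n}+4Mx/(3n).
\end{equation}

\paragraph{Matrix Bernstein inequality \citep[Theorem 7.7.1]{tropp}.}
Let $Z_i$ be independent centered symmetric matrices with $\lambda_{\max}(Z_i)\le L$ and $\sum_i\E Z_i^2\preccurlyeq Q$. For $x\ge\|Q\|_\op^{1/2}+L/3$,
\begin{equation}\label{eq:tropp}
\P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge x\Big)\le\frac{4\tr Q}{\|Q\|_\op}\exp\Big(\frac{-x^2/2}{\|Q\|_\op+Lx/3}\Big).
\end{equation}

A standard truncation gives a version of Eq.~\eqref{eq:bern} that needs only second moments.

\begin{lemma}\label{lem:trunc}
Let $P\|\xi\|^2\le R^2$ and $x>0$. Outside an event of probability $2e^{-x}$, the inequality $P_n\|\xi\|^2\le R^2$ implies $\|(P_n-P)\xi\|\le5R\sqrt{x/n}$.
\end{lemma}

\begin{proof}
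Let $M=R\sqrt{n/x}$. By Eq.~\eqref{eq:bern}, the part $\xi1_{\|\xi\|\le M}$ contributes at most $3R\sqrt{x/n}$. The rest contributes at most $(P_n+P)\|\xi\|^2/M\le2R\sqrt{x/n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first locate the solutions of the problem reduced to $W$. We then compare the gradient outside $W$ with its population value.

\subsection{Notations}\label{app:not}

Define $S_v:\F_v\to\R^n$ by $(S_vy)_i=n^{-1/2}\langle y,\Phi_v(x_i)-P_n\Phi_v\rangle$, so that $\|S_v\|_\HS\le1$. For $K\subset V$, let $S_Ky=\sum_{v\in K}S_vy_v$. Put $S=S_W$, $\hS=S^*S$, $\hS_{vW}=S_v^*S$, $\hH=\hS+\mu\Lambda$, $\bar\varepsilon=n^{-1/2}\varepsilon$ and $q=S^*\bar\varepsilon$. After minimizing over $b$, the objective is, up to a constant,
\begin{equation}\label{eq:F}
F(f)=\tfrac12\|S_V(f-\fs)\|^2-\langle\bar\varepsilon,S_V(f-\fs)\rangle+\tfrac\lambda2\Omega(f)^2 .
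\end{equation}
The \emph{reduced problem} is the minimization of $F$ subject to $f_{W^c}=0$.

Let $\Psi=H^{-1/2}(\Phi_W-P\Phi_W)$ and $L=4\omega/\mu$. By Lemma~\ref{lem:elem}, $\|\Psi\|^2\le L$. Also $P\Psi=0$, $P\,\Psi\otimes\Psi\preccurlyeq{\rm I}$ and $P\|\Psi\|^2=N$. Since $\delta\le1$, we have $\mu\le1/G\le\omega$, so $L\ge1$.

\subsection{Concentration of the Design}

Apply Eq.~\eqref{eq:tropp} to $Z_i=\pm(\Psi_i\otimes\Psi_i-P\,\Psi\otimes\Psi)$, with $x=n/4$ and $Q=nL(P\,\Psi\otimes\Psi+y\otimes y)$ for a unit vector $y$. Then $nL\le\|Q\|_\op\le2nL$ and $\tr Q\le nL(N+1)$. In infinite dimensions, do this for increasing finite-rank compressions of $\Psi$ and pass to the limit. By Eq.~\eqref{eq:n},
\[
\P\big(\|(P_n-P)\Psi\otimes\Psi\|_\op>1/4\big)\le8(N+1)e^{-cn/L}\le e^{-t}.
\]
Outside a further probability $4e^{-t}$, Eq.~\eqref{eq:bern} gives $\|P_n\Psi\|\le1/2$ and $P_n\|\Psi\|^2\le2N+1$. Since
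\[
H^{-1/2}(\hS-\Sigma)H^{-1/2}=(P_n-P)\Psi\otimes\Psi-P_n\Psi\otimes P_n\Psi,
\]
we obtain
\begin{equation}\label{eq:design}
\tfrac12H\preccurlyeq\hH\preccurlyeq\tfrac54H,\qquad\tr(H^{-1/2}\hS H^{-1/2})\le2N+1 .
\end{equation}

On this event, $u_\mu=\langle H^{1/2}\theta_\mu,\Psi\rangle$ satisfies $Pu_\mu^2\le U^2$ and $P_nu_\mu^2\le2U^2$. Apply Lemma~\ref{lem:trunc} to $u_\mu$ and $u_\mu\Psi$ with $x=t$, and to each $u_\mu\Phi_v$ with $x=d_v^2(\gamma+t)$. By (H0), the total failure probability is at most $6e^{-t}$. We have
\[
(\hS_{vW}-\Sigma_{vW})\theta_\mu=(P_n-P)(u_\mu\Phi_v)-(P_nu_\mu)(P_n\Phi_v),
\]
and the same identity with $\Psi$ in place of $\Phi_v$ gives $H^{-1/2}(\hS-\Sigma)\theta_\mu$. Hence, for all $v$,
\begin{equation}\label{eq:design2}
\|(\hS_{vW}-\Sigma_{vW})\theta_\mu\|\le Cd_vU\sqrt{\frac{\gamma+t}n},\qquad
\|H^{-1/2}(\hS-\Sigma)\theta_\mu\|\le CU\sqrt{\frac{Lt}n}.
\end{equation}

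\subsection{Concentration of the Noise}

By Eqs.~\eqref{eq:hkz} and \eqref{eq:design}, outside probability $e^{-t}$,
\begin{equation}\label{eq:q}
\|H^{-1/2}q\|^2\le C\sigma^2(N+t)/n .
\end{equation}
Introduce an extra index $0$ with $\Lambda_0=\Lambda$. Put $R=S\hH^{-1/2}$, and $Q_j=\mu\hH^{-1/2}\Lambda_j\hH^{-1/2}$ for $j\in W\cup\{0\}$. For a word $\mathbf j=(j_1,\dots,j_k)$ in these $s+1$ letters, let
\[
M_{\mathbf j}=RQ_{j_1}\cdots Q_{j_k}R^*\quad(k\ge1),\qquad M_\varnothing={\rm I}-RR^* .
\]
All these operators are contractions and depend only on the inputs. In particular, $\|S_v^*M_{\mathbf j}\|_\HS\le1$. Apply Eq.~\eqref{eq:hkz} with $x=d_v^2(\gamma+t+k\log(2s+2))$. The failure probabilities, summed over all vertices and words, are at most $e^{-t}\sum_{k\ge0}2^{-k}=2e^{-t}$. Outside this event, for all $v$ and all words of any length $k\ge0$,
\begin{equation}\label{eq:words}
\|S_v^*M_{\mathbf j}\bar\varepsilon\|\le d_v\sigma\sqrt{5\big(\gamma+t+k\log(2s+2)\big)/n}.
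\end{equation}
We have excluded a total probability of at most $14e^{-t}$. The rest of the proof is deterministic.

\subsection{Error of the Reduced Solution}

Let $\bar\delta=C_0\delta$, where the universal constant $C_0$ is fixed below. We take $c$ small enough that $\bar\delta\le1/6$. Define
\[
\mathcal T=\Big\{\rho\in\R^W:\ \sum_{v\in W}d_v|\rho_v-\rs_v|\le\bar\delta/G\Big\},\qquad
\Lambda(\rho)=\frac{\sum_vd_v\rho_v}\omega\sum_{v\in W}\frac{d_v}{\rho_v}\Pi_v .
\]
For $\rho\in\mathcal T$ we have $\sum_v|\rho_v/\rs_v-1|\le\bar\delta$, so every $\rho_v$ is positive. We can write
\[
\Lambda(\rho)-\Lambda=\sum_{j\in W\cup\{0\}}\alpha_j\Lambda_j,\qquad
\alpha_0=\frac{\sum_vd_v\rho_v}\omega-1,\qquad\alpha_v=(1+\alpha_0)\Big(\frac{\rs_v}{\rho_v}-1\Big).
\]
Here $|\alpha_0|\le\bar\delta/(G\omega)\le\bar\delta$ and $|\alpha_v|\le2|\rho_v-\rs_v|/\rs_v$. Note that $0\preccurlyeq\Lambda_j\preccurlyeq\Lambda$, and that summing the second bound of Eq.~\eqref{eq:UG} gives $\|H^{-1/2}\Lambda_0\fs\|\le G\omega$. It follows that
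\begin{equation}\label{eq:alpha}
\sum_j|\alpha_j|\le3\bar\delta,\qquad\tfrac12\Lambda\preccurlyeq\Lambda(\rho)\preccurlyeq\tfrac32\Lambda,\qquad
\|H^{-1/2}(\Lambda(\rho)-\Lambda)\fs\|\le3\bar\delta .
\end{equation}

Let $\hH_\rho=\hS+\mu\Lambda(\rho)$, so that $\hH_\rho\succcurlyeq H/4$. Consider the ridge estimator
\[
f(\rho)=\fs+\Delta,\qquad\Delta=\hH_\rho^{-1}\big(q-\mu\Lambda(\rho)\fs\big).
\]
Eq.~\eqref{eq:cs} gives $\|H^{-1/2}\Lambda(\rho)\fs\|\le\frac32U$. With Eq.~\eqref{eq:q}, this yields
\[
\|H^{1/2}\Delta\|^2\le16\big(\|H^{-1/2}q\|+\tfrac32\mu U\big)^2\le C\mu\delta/G .
\]
Now use $|x-y|\le|x^2-y^2|/y$, valid for $x\ge0$ and $y>0$, and then Eq.~\eqref{eq:cs}:
\begin{align}
\sum_{v\in W}d_v\big|\|\Pi_vf(\rho)\|-\rs_v\big|
&\le\sum_{v\in W}\frac{d_v}{\rs_v}\big(2|\langle\fs,\Pi_v\Delta\rangle|+\|\Pi_v\Delta\|^2\big)
\le2U\|\Sigma^{1/2}\Delta\|+\langle\Delta,\Lambda\Delta\rangle\notag\\
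&\le\mu U^2+\mu^{-1}\|H^{1/2}\Delta\|^2\le C\delta/G .\label{eq:self}
\end{align}
The last constant does not depend on $C_0$. We choose $C_0$ so that the right side is at most $\bar\delta/(2G)$.

The continuous map $\rho\mapsto(\|\Pi_vf(\rho)\|)_v$ thus sends the compact convex set $\mathcal T$ into itself. By Brouwer's theorem it has a fixed point $\hat\rho$. Put $\hf=f(\hat\rho)$.

Suppose that the group norms $\rho_v=\|\Pi_vf\|$ of some $f\in\F_W$ lie in $\mathcal T$. The reduced objective is then differentiable at $f$, with gradient $\hS(f-\fs)-q+\mu\Lambda(\rho)f$. So $f$ is a reduced solution if and only if $f=f(\rho)$. In particular, $\hf$ is a reduced solution.

In fact \emph{every} reduced solution selects $W$. The reduced solutions form a convex set, so their image under $f\mapsto\sum_vd_v|\|\Pi_vf\|-\rs_v|$ is an interval. By Eq.~\eqref{eq:self}, this interval meets $[0,\bar\delta/(2G)]$ and avoids $(\bar\delta/(2G),\bar\delta/G]$. The group norms of every reduced solution therefore lie in $\mathcal T$, and are positive.

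\subsection{Gradient at the Irrelevant Vertices}

From now on $\rho=\hat\rho$. The negative gradient of the loss at $\hf$ has blocks
\begin{equation}\label{eq:z}
z_v=S_v^*(\bar\varepsilon-S\Delta)=S_v^*({\rm I}-S\hH_\rho^{-1}S^*)\bar\varepsilon+\mu\hS_{vW}\hat\theta,
\qquad\hat\theta=\hH_\rho^{-1}\Lambda(\rho)\fs .
\end{equation}

\paragraph{Noise term.}
We have $\hH_\rho=\hH^{1/2}({\rm I}+\sum_j\alpha_jQ_j)\hH^{1/2}$ with $\sum_j|\alpha_j|\le3\bar\delta\le1/2$. The Neumann series gives
\[
{\rm I}-S\hH_\rho^{-1}S^*=M_\varnothing-\sum_{k\ge1}(-1)^k\sum_{j_1,\dots,j_k}\alpha_{j_1}\cdots\alpha_{j_k}M_{\mathbf j}.
\]
The coefficients depend on the noise, but Eq.~\eqref{eq:words} holds for all words simultaneously. The first term of $z_v$ therefore has norm at most
\[
\frac{Cd_v\sigma}{\sqrt n}\sum_{k\ge0}(3\bar\delta)^k\big(\sqrt{\gamma+t}+\sqrt{k\log2s}\big)
\le\frac{Cd_v\sigma}{\sqrt n}\big(\sqrt{\gamma+t}+\delta\sqrt{\log2s}\big).
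\]

\paragraph{Signal term.}
From $H\theta_\mu=\Lambda\fs$ we get
\[
\hH_\rho(\hat\theta-\theta_\mu)=(\Lambda(\rho)-\Lambda)(\fs-\mu\theta_\mu)+(\Sigma-\hS)\theta_\mu .
\]
Since $\mu\Lambda_j\preccurlyeq H$, Eq.~\eqref{eq:B} gives $\|H^{-1/2}\mu\Lambda_j\theta_\mu\|\le\sqrt\mu\|\Lambda_j^{1/2}\theta_\mu\|\le B$. By Eqs.~\eqref{eq:design}, \eqref{eq:design2} and \eqref{eq:alpha},
\[
\|\hS_{vW}(\hat\theta-\theta_\mu)\|\le\|S(\hat\theta-\theta_\mu)\|\le C\|H^{1/2}(\hat\theta-\theta_\mu)\|\le C\big((1+B)\delta+U\sqrt{Lt/n}\big).
\]

Add these two bounds and the first bound of Eq.~\eqref{eq:design2}. For every $v\notin W$,
\[
\frac{\|z_v/\mu-\Sigma_{vW}\theta_\mu\|}{d_v}\le C\bigg[\frac\sigma\mu\sqrt{\frac{\gamma+t+\delta^2\log2s}n}+(1+B)\delta+U\sqrt{\frac{\gamma+Lt}n}\bigg].
\]
The hypotheses make the right side at most $\eta/3$, and also give $\bar\delta\le\eta/3$. Put $\tau=\lambda\Omega(\hf)=\mu(1+\alpha_0)$. Since $\Sigma_{vW}\theta_\mu=\E\,u_\mu\Phi_v$, we have shown
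\begin{equation}\label{eq:final}
|\Omega^*_{W^c}(z_{W^c})/\mu-\I(\mu)|\le\eta/3,\qquad|\tau/\mu-1|\le\eta/3 .
\end{equation}

\subsection{Global Optimality of the Reduced Solution}

In case (a), Eq.~\eqref{eq:final} gives $\Omega^*_{W^c}(z_{W^c})<\tau$. We have $z_W=\tau\nabla\Omega_W(\hf)$ and $\Omega(f)\ge\Omega_W(f)+\Omega_{W^c}(f)$. By convexity of the loss, of the square and of $\Omega_W$, every $f$ satisfies
\[
F(f)-F(\hf)\ge-\langle z,f-\hf\rangle+\tau(\Omega(f)-\Omega(\hf))\ge\big(\tau-\Omega^*_{W^c}(z_{W^c})\big)\Omega_{W^c}(f).
\]
Every solution thus vanishes outside $W$. It is then a reduced solution, and it selects $W$.

In case (b), there is a direction $y$ supported on $W^c$ with $\langle z,y\rangle>\tau\Omega_{W^c}(y)$. All $\hat\rho_v$ are positive, so the directional derivative of $F$ at $\hf$ along $y$ is $\tau\Omega_{W^c}(y)-\langle z,y\rangle<0$. The minimum of $F$ is then strictly below the reduced minimum, and no solution is supported in $W$.\qed

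\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We check the hypotheses of Theorem~\ref{thm:main}(a) with $\eta/2$ in place of $\eta$. The symbol $\lesssim$ hides factors that depend on $\kappa,\nu$ and on $C_{1/2}$ or $\bar d$. We use Lemma~\ref{lem:elem} throughout, together with $\log(1+N)\le\sqrt{\omega/\mu}$.

\paragraph{Part (a).}
Let $x=\mu\omega^3s\le c_1\le1$ and $t=c\eta^2n\mu^2/\bar\sigma^2$. The lower bound on $\mu$ ensures $t\ge\gamma$. We have $s\lesssim\omega$, $a\lesssim\omega$, $U^2\lesssim\omega^2\sqrt s$ and $G\lesssim s^{1/4}$.

Proposition~\ref{prop:cert} gives $B^2\lesssim x$. For small $c_1$ we thus have $B\le\eta/2$ and $\I(\mu)\le1-\eta/2$. Since $\sigma^2/(n\mu^2)\le1/t$,
\[
\delta\le G\mu(U^2+N+1)\lesssim s^{1/4}\big(\mu\omega^2\sqrt s+\sqrt{\mu s\omega}+\mu\big)\lesssim\sqrt{x/s}.
\]
For small $c_1$, the condition on $\delta$ holds and $\delta^2\log2s\le1$. Also
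\[
\mu^2U^2\le\mu\omega U^2\lesssim x,\qquad\mu\omega\log(1+N)\le\sqrt x .
\]
The bracket in Eq.~\eqref{eq:n} is therefore at most $(\sigma^2+1)(\gamma+t+1)/\mu^2\le6\bar\sigma^2t/\mu^2$. So Eq.~\eqref{eq:n} holds if the universal constant in $t$ is small enough.

\paragraph{Part (b).}
Now $a\le\bar d/\nu$, so $\omega\lesssim s$, $U^2\lesssim s$ and $G\lesssim1$. Hence $B^2\lesssim\mu s\le c_1$, and
\[
\delta\lesssim\mu s+\frac{\sigma^2(s+\mu t)}{n\mu^2}\lesssim c_1+C_1^{-2}.
\]
Moreover $\mu^2U^2\lesssim1$, $\mu\omega U^2\lesssim s$ and $\mu\omega\log(1+N)\lesssim s$. The bracket in Eq.~\eqref{eq:n} is thus $\lesssim\bar\sigma^2(\gamma+st)/\mu^2$. It remains to take $c_1$ small and $C_1$ large.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

One irrelevant kernel will be selected when the penalty is large, and one of $p$ others when it is small.

\subsection{Construction of the Model}

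Let $W'=W\setminus\{w_0\}$. The sum of $\bar a_w$ over the sinks of $W$ is $\sum_{v\in W}d_v\sqrt{m_v}\ge s$. Hence $\sum_{W'}\bar a_w\ge s-\bar d\ge s/2$, and H\"older's inequality gives $\Gamma\ge s/8$.

Put $\alpha=1/(4\bar d)$, and $\ell_w=\bar a_w/\Gamma$ for $w\in W'$. By H\"older's inequality again,
\[
\sum_{W'}\ell_w^2\le s^{1/3}\Gamma^{-4/3}\le16/s\le\alpha^4 .
\]
The input $X$ consists of independent uniform signs $\phi_w,\psi_w,\chi_v$. Let $\phi=\phi_{w_0}$, $\Phi_{w_0}=\alpha\phi$ and $h_{w_0}=1/2$. For $w\in W'$, let
\[
\Phi_w=(\alpha\phi_w,\ \sqrt{\ell_w}\,\psi_w),\qquad h_w=\tfrac12(1_{w\text{ is a sink of }W},\ 1).
\]
Set $\fs_w=\Sigma_{ww}h_w$. The relevant blocks are uncorrelated, so (H3), (A4), (A5) and (R) hold as claimed. We have $4(\rs_v)^2=\alpha^4m_v+\sum_{w\in\D(v)\cap W'}\ell_w^2$. This gives the bounds on $\rs_v$ and $\nu$, and
\[
\sqrt2\,\bar a_w\le\alpha^2a_w\le2\bar a_w .
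\]
The certificate is
\[
u_0=\frac\alpha2\sum_{w\text{ sink}}a_w\phi_w+u',\qquad u'=\frac12\sum_{W'}a_w\sqrt{\ell_w}\,\psi_w .
\]
Thus $0<\E\,\phi u_0\le1/(4\alpha^2)$ and $\E u'^2\ge1/(2\alpha^4)$.

Let $\psi={\rm sign}(u')$, with ${\rm sign}(0)=0$. A weighted sum $Z$ of independent signs satisfies $\E Z^4\le3(\E Z^2)^2$, hence $\E|Z|\ge(\E Z^2/3)^{1/2}$. So $\E\,\psi u_0=\E|u'|\ge1/(\sqrt6\,\alpha^2)$, and
\[
\varrho=\E\,\phi u_0\,/\,\E\,\psi u_0\in(0,1].
\]
Let $v_0,\dots,v_p$ be the given sources of $W^c$. Set $\Phi_{v_0}=(\phi-\varrho\psi)/2$, and $\Phi_v=\chi_v$ for all other $v\notin W$. Then (H2) holds and $\E\,u_0\Phi_v=0$ for all $v\notin W$. Hence $\I(0)=0$, which proves (a).

\subsection{Correct Selection Forces a Small Penalty}

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm. Let $r(y)\in\R^n$ be the residual of the reduced problem with responses $y$. It equals $y$ minus the proximal map of a closed convex function at $y$. It is therefore unique, and $y\mapsto r(y)$ is nonexpansive. Write $r=r(y)$ for the observed responses.

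Suppose that a solution $\hf$ selects $W$, and put $\tau=\lambda\Omega(\hf)$. Its residual is $r$. Since $w_0$ is a sink of $W$, we have $\hf_{w_0}\ne0$, and stationarity in this coordinate gives $\alpha|\langle\phi,r\rangle_n|\ge\tau d_{w_0}\geq\tau$. All strict ancestors of $v_j$ lie in $W$, so optimality in the coordinate $v_j$ gives $|\langle\Phi_{v_j},r\rangle_n|\le\tau d_{v_j}$. Thus
\begin{equation}\label{eq:kkt}
|\langle\phi,r\rangle_n|\ge4\bar d\tau,\qquad|\langle\phi-\varrho\psi,r\rangle_n|\le2\bar d\tau,\qquad\max_{1\le j\le p}|\langle\chi_{v_j},r\rangle_n|\le\bar d\tau .
\end{equation}

The part of the signal that involves the $\psi_w$ is $y^\psi=\frac12\sum_{W'}\ell_w^{3/2}\psi_w$. Its second moment is $1/(4\Gamma^2)$. By Markov's inequality, the event $\mathcal E_1=\{\|y^\psi\|_n\le2/\Gamma\}$ has probability at least $15/16$. Let $r'=r(y-y^\psi)$, so that $\|r-r'\|_n\le\|y^\psi\|_n$.

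Now reverse all the signs $\psi_w(x_i)$ at once. This preserves the law of the inputs, and leaves $\phi$ and $y-y^\psi$ unchanged. It acts on each relevant feature space by an isometry, so it also leaves $r'$ unchanged. It turns $\psi$ into $-\psi$. Hence the event
\[
\mathcal E_2=\{\langle\phi,r'\rangle_n\langle\psi,r'\rangle_n\le0\}
\]
has probability at least $1/2$. On $\mathcal E_2$ we have $|\langle\phi-\varrho\psi,r'\rangle_n|\ge|\langle\phi,r'\rangle_n|$. The first two inequalities of Eq.~\eqref{eq:kkt} then give $2\bar d\tau\ge4\bar d\tau-3\|y^\psi\|_n$. On $\mathcal E_1\cap\mathcal E_2$, correct selection therefore implies
\begin{equation}\label{eq:small}
\max_{1\le j\le p}|\langle\chi_{v_j},r\rangle_n|\le\bar d\tau\le3/\Gamma .
\end{equation}

\subsection{A Small Penalty Selects Noise}

Let $\Pi$ be the orthogonal projection of $\R^n$ on the span of the constant vector and the relevant features. Its rank is at most $2s$. We have $r=\Pi r+({\rm I}-\Pi)\varepsilon$, where $\Pi r$ depends only on the inputs and on $\Pi\varepsilon$. Given these, $({\rm I}-\Pi)\varepsilon$ is a centered Gaussian vector. By \citet{anderson}, translating such a vector cannot increase the probability of a symmetric convex set. Hence
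\[
\P(\|r\|_1\le n\sigma/2)\le\P(\|({\rm I}-\Pi)\varepsilon\|_1\le n\sigma/2)\le\P(\|\varepsilon\|_1/n-\|\Pi\varepsilon\|_n\le\sigma/2).
\]
We have $\E|\varepsilon_i|>0.79\,\sigma$ and $\E\|\Pi\varepsilon\|_n^2\le2s\sigma^2/n$. For $n\ge Cs$, the inequalities of Chebyshev and Markov bound the last probability by $1/16$.

Condition on $r$, which is independent of the signs $\chi_{v_j}(x_i)$. We use a block argument as in \citet{mont}. Let $k=\lfloor(\log p)/5\rfloor\ge(\log p)/10$, and split the sample into $k$ blocks of size at most $2n/k$. On each block $K$, the Paley--Zygmund inequality and symmetry give $\sum_{i\in K}\chi_{v_j}(x_i)r_i\ge\|r_K\|_2/2$ with probability at least $3/32$. For each $j$, this happens on all blocks with probability at least $(3/32)^k\ge p^{-1/2}$, and then
\[
\langle\chi_{v_j},r\rangle_n\ge\frac1{2n}\sqrt{\frac k{2n}}\,\|r\|_1 .
\]
By independence, it happens for some $j$ with probability at least $1-e^{-\sqrt p}$. If $\|r\|_1>n\sigma/2$ and $n\le\sigma^2\Gamma^2\log p/3000$, the right side exceeds $3/\Gamma$, which contradicts Eq.~\eqref{eq:small}. The probability of correct selection is thus at most $\frac12+\frac1{16}+\frac1{16}+e^{-\sqrt p}<\frac23$.\qed

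\section{Proof of Theorem~\ref{thm:thr}}\label{app:thr}

We use $u_0$ as a source element, in the manner of \citet{burger}, with the notation of Appendix~\ref{app:not}. Let $r_n=\sqrt{(\gamma+t)/n}$ and $\tilde u=u_01_{|u_0|\le U/r_n}$. Then $P|u_0-\tilde u|\le Ur_n$ and $Pu_0=0$. Put $\bar u=n^{-1/2}(\tilde u(x_i))_i$. With probability at least $1-Ce^{-t}$, we have $\|\bar u\|\le2U$ and, for all $v,w\in V$,
\[
\|S_v^*\bar u-\E\,u_0\Phi_v\|\le Cd_vUr_n,\qquad\|S_v^*\bar\varepsilon\|\le Cd_v\sigma r_n,\qquad\|S_v^*S_w-\Sigma_{vw}\|_\op\le Cd_vd_wr_n .
\]
Indeed, the bound on $\|\bar u\|$ is Eq.~\eqref{eq:bern} for $\tilde u^2$. The others follow from Eq.~\eqref{eq:hkz} and from Lemma~\ref{lem:trunc} applied to $\tilde u$, $\tilde u\Phi_v$, $\Phi_v$ and $\Phi_v\otimes\Phi_w$. We take $x=t$ for $\tilde u$, $x=d_v^2(\gamma+t)$ for a vertex and $x=(d_v^2+d_w^2)(\gamma+t)$ for a pair, and sum using (H0).

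Let $\hf$ be any solution and $\Delta=\hf-\fs$. From $F(\hf)\le F(\fs)$,
\[
\tfrac12\|S_V\Delta\|^2+\tfrac\lambda2(\Omega(\hf)^2-\omega^2)\le C\sigma r_n(\Omega(\hf)+\omega).
\]
Since $G\omega\ge1$, the hypothesis on $n$ gives $C\sigma r_n\le\mu/2$. Hence $\Omega(\hf)\le2\omega$ and $\Omega(\Delta)\le3\omega$. Next, $\frac\lambda2(\Omega(\hf)^2-\omega^2)\ge\mu(\Omega(\hf)-\omega)$. By convexity and $\I(0)\le1-\eta$,
\begin{align*}
\Omega(\hf)-\omega&\ge\langle\Lambda\fs,\Delta_W\rangle+\Omega_{W^c}(\hf)\ge\sum_{v\in V}\langle\E\,u_0\Phi_v,\Delta_v\rangle+\eta\,\Omega_{W^c}(\hf)\\
&\ge-2U\|S_V\Delta\|-CU\omega r_n+\eta\,\Omega_{W^c}(\hf).
\end{align*}
Combining these inequalities,
\[
\tfrac14\|S_V\Delta\|^2+\mu\eta\,\Omega_{W^c}(\hf)\le4\mu^2U^2+C(\sigma+\mu U)\omega r_n\le\frac{\mu\eta}{100\,G}.
\]
For $v\notin W$, this gives $\|\hf_{\D(v)}\|\le\Omega_{W^c}(\hf)\le1/(100G)<\nu/2$.

Since $\mu\le1/G$, it also gives $\|S_V\Delta\|\le1/(5G)$. Therefore
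\[
\|\Sigma^{1/2}\Delta_W\|^2\le\big(\|S_V\Delta\|+\Omega_{W^c}(\hf)\big)^2+Cr_n\omega^2\le1/(4G^2).
\]
For $v\in W$, Eq.~\eqref{eq:cs} now yields
\[
\|\hf_{\D(v)}\|\ge\rs_v-|\langle\Pi_v\fs,\Delta_W\rangle|/\rs_v\ge\rs_v\big(1-G\|\Sigma^{1/2}\Delta_W\|\big)\ge\nu/2 .
\]
Under (A4), Lemma~\ref{lem:elem} gives $G^4\lesssim s$ and $U^4\lesssim\omega^4s$, up to factors depending on $\kappa$ and $\nu$. Substituting these bounds proves the last statement.\qed

\end{document}
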